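# A maximum principle with pointwise constraints for dynamics differentiable only after integration in time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A maximum principle is proved for control problems whose isoperimetric and pointwise constraints are given by a convex set of finite codimension. The dynamics and running costs are continuous in the state, with an integrable bound under the optimal control. The other data are continuous, and are differentiable along the optimal trajectory uniformly in time. In place of a derivative of the dynamics, we assume that solutions driven by the optimal control, and their running costs, have linear approximations along one sequence of scales.

When the time integrals of the dynamics and running costs are Lipschitz in the state, with Hölder exponent $\gamma>1/2$ in time, a derivative of these integrals along such a sequence suffices. It is also necessary if one linearization is to serve all problems built from copies of the system. Sufficiency fails at $\gamma=1/2$. As an application, the principle holds for an arbitrary continuous uncontrolled drift under sufficiently irregular additive forcing.

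*Keywords:* Maximum principle; Pointwise constraints; Multiplier rule; Young integral

## 1. Introduction

McAsey and Mou [11] proved a maximum principle under isoperimetric and pointwise constraints. Their dynamics and running costs are Lipschitz in the state for every control, and strictly differentiable along the optimal trajectory. We keep their problem and replace both requirements by a condition on the solutions driven by the optimal control (Theorem 2). This condition can be checked from time integrals of the data (Theorem 4), and it holds for a class of nowhere differentiable systems (Corollary 5). Within a class that contains all Lipschitz systems it is necessary, in the sense of Theorem 6.

As in [11], the proof starts from a multiplier rule. Let $(\mathcal W,d)$ be a metric space, $Z$ a Banach space, $Q\subset Z$ a convex set, and $\mathcal J=(J^0,S)$ a map from $\mathcal W$ to $E=\mathbb R\times Z$.

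**Problem.**
$$\text{minimize } J^0(w)\quad\text{subject to } S(w)\in Q. \tag{1}$$

The set $Q$ is *finite codimensional* if its closed affine hull has finite codimension and $Q$ has an interior point relative to that hull; see [8]. The rule used in [11], which is proved in [10], needs variations at all points near the minimizer. Ours needs them only at the minimizer, but their weights must be adjustable by feedback.

**Definition 1.** Let $\mathcal D$ be a compact metric space, and let $\mathcal V$ be a family of continuous maps $\mathcal D\to E$ that contains the zero map. For $X_1,\dots,X_m\in\mathcal V$ and $\theta$ in the unit simplex $\Delta\subset\mathbb R^m$, write $X_\theta=\sum\theta_jX_j$. The family is *realizable at $w_0$* if the following holds for all $X_1,\dots,X_m\in\mathcal V$, all $\varepsilon>0$ and all continuous $\Theta:\Delta\times\mathcal D\times E\to\Delta$. There exist $\sigma\in(0,1]$, $w\in\mathcal W$, $\theta\in\Delta$ and $D\in\mathcal D$ such that $Y=(\mathcal J(w)-\mathcal J(w_0))/\sigma$ satisfies
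$$d(w,w_0)\le\varepsilon,\qquad \|Y-X_\theta(D)\|\le\varepsilon,\qquad \theta=\Theta(\theta,D,Y). \tag{2}$$

The next theorem adapts the separation and fixed point arguments of Halkin [6], Neustadt [13] and Sussmann [15].

**Theorem 1** *(Multiplier rule). Let $w_0$ be a local solution of* (1)*, let $Q$ be convex and finite codimensional, and let $\mathcal V$ be realizable at $w_0$. Then there exist $D\in\mathcal D$ and a nonzero $(\lambda^0,\psi)\in[0,\infty)\times Z^*$ such that*
$$\langle\psi,\eta-S(w_0)\rangle\le0\quad(\eta\in Q),\qquad \langle(\lambda^0,\psi),X(D)\rangle\ge0\quad(X\in\mathcal V). \tag{3}$$

**Proof.** Translate so that $\mathcal J(w_0)=0$. Let $E_0=\mathbb R\times\overline{\operatorname{span}}\,Q$, and let $\pi$ be the projection along $E_0$ onto a finite dimensional complement $E_1$. The set $O=(-\infty,0)\times\operatorname{ri}Q$ is convex and open in $E_0$, and its closure contains $(-\infty,0]\times Q$. Suppose that no $D$ admits a multiplier.

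Fix $D$ and put $V=\operatorname{conv}\{X(D):X\in\mathcal V\}$. The origin is interior to $\pi V$, since otherwise a supporting functional composed with $\pi$ would be a multiplier. Lift the vertices of a small simplex around $0\in E_1$. For small $e\in E_1$ this gives a convex combination $X^e$ of finitely many fixed members of $\mathcal V$, with weights affine in $e$, such that $\pi X^e(D)=e$.

For $c\in O$ and small $z\in E$,
$$X^0(D)-c+z=X^{\pi z}(D)-\big[c+X^{\pi z}(D)-X^0(D)-z\big],$$
and the bracket lies in $O$. So $V-O$ has an interior point. If $0\notin V-O$, separation gives a multiplier, because $0\in V\cap\overline O$. Hence $X^*(D)\in O$ for some $X^*\in\operatorname{conv}\mathcal V$. Replacing $X^e$ by $(1-\tau)X^*+\tau X^{e/\tau}$ with $\tau$ small, we may assume that $X^0(D)\in O$.

For $D'$ near $D$, the affine map $e\mapsto\pi X^e(D')$ is close to the identity. Composing with its inverse restores both properties at $D'$, with weights continuous in $(D',e)$. A finite partition of unity on $\mathcal D$ now yields $X_1,\dots,X_m\in\mathcal V$, a closed ball $\mathbb B$ about $0$ in $E_1$, and a continuous $\vartheta:\mathcal D\times\mathbb B\to\Delta$ with
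$$\pi X_{\vartheta(D,e)}(D)=e,\qquad X_{\vartheta(D,0)}(D)\in O. \tag{4}$$

Set $\Theta(\theta,D,Y)=\vartheta(D,e)$, where $e$ is the radial projection of $\pi(X_\theta(D)-Y)$ onto $\mathbb B$. Apply (2) with $\varepsilon$ small. Then $e=\pi(X_\theta(D)-Y)=O(\varepsilon)$ and $\theta=\vartheta(D,e)$, so (4) gives $\pi Y=0$.

As $\varepsilon\to0$, the distance from $Y$ to the compact set $\{X_{\vartheta(D,0)}(D):D\in\mathcal D\}\subset O$ tends to zero. Thus $Y\in O$ for small $\varepsilon$. Since $0\in Q$ and $\sigma\le1$, we get $\mathcal J(w)=\sigma Y\in(-\infty,0)\times Q$. This contradicts local minimality. □

## 2. A maximum principle

Let $\mathbb U$ be a metric space, and let $U(t)\subset\mathbb U$ for $t\in[a,b]$. A *control* is a measurable selection of $U$. We are given
$$F=(f,L):[a,b]\times\mathbb R^n\times\mathbb U\to\mathbb R^n\times\mathbb R^{M+1}=\mathbb R^\nu,\qquad h:\mathbb R^n\times[a,b]\times\mathbb R^{2n}\to\mathbb R^{M+1}.$$
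A *process* $w=(x,u)$ consists of a control $u$ and an absolutely continuous solution of
$$x'(t)=f(t,x(t),u(t)) \tag{5}$$
along which $L$ is integrable. Solutions of (5) need not be unique. On the set $\mathcal W$ of processes we use the metric $\|x-\tilde x\|_{W^{1,1}}+|\{u\ne\tilde u\}|$, where $|\cdot|$ applied to a set is Lebesgue measure. Put
$$J(w;t)=\int_t^bL(r,x(r),u(r))\,dr+h(x(a),t,x(t),x(b)), \tag{6}$$
with components $J^0,\dots,J^M$.

Fix $0\le N\le M$. For $i\le N$, assume that $h^i(\zeta,t,x_t,x_b)$ does not depend on $(t,x_t)$. Let $Z=\mathbb R^N\times C[a,b]^{M-N}$. For $Y\in C([a,b];\mathbb R^{M+1})$ write
$$\overline Y=(Y^0(a),\dots,Y^N(a),Y^{N+1},\dots,Y^M)\in E.$$

**Optimal control problem.** Solve (1) with $\mathcal J(w)=\overline{J(w;\cdot)}$.

Thus $J^0(w;a)$ is the cost, the indices $1\le i\le N$ give isoperimetric and endpoint constraints, and the remaining indices give pointwise constraints. This is the problem of [11], where $Q$ is a product.

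Fix a process $w_0=(x_0,u_0)$ and a number $\delta_0>0$. We call (5) with $u=u_0$ the *reference equation*. For a control $v$, set
$$G_v(t,\xi)=F(t,x_0(t)+\xi,v(t))-F(t,x_0(t),u_0(t)),\qquad G=G_{u_0}. \tag{7}$$
The control $v$ is *tame* if $\max_{|\xi|\le\delta_0}|G_v(\cdot,\xi)|$ is integrable.

A *linearization* is a continuous $\nu\times n$ matrix function $D=\binom{\Phi}{\Lambda}$ on $[a,b]$ whose upper $n\times n$ block $\Phi$ is invertible, with $\Phi(a)=I$ and $\Lambda(a)=0$. Linearizations carry the uniform metric. We abbreviate $D(t)-D(s)$ to $D(s,t)$, and do the same for other functions of time.

**Assumptions.**

**(H1)** $\mathbb U$ is complete and separable. There are countably many controls whose values are dense in $U(t)$ for a.e. $t$.

**(H2)** $F$ is measurable in $t$ and continuous in $(x,u)$, and $h$ is continuous.

**(H3)** $u_0$ is tame.

**(H4)** There are sequences $\delta_0\ge\delta_k\downarrow0$ and $\varepsilon_k\to0$ with the following two properties.

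(a) There are a compact set $\mathcal D$ of linearizations and continuous maps
$$D_k:\{\xi\in C([a,b];\mathbb R^n):\|\xi\|_\infty\le\delta_k\}\to\mathcal D.$$
Whenever $\xi$ is in this ball and $x_0+\xi$ solves the reference equation on $[s,t]$, the linearization $D=D_k(\xi)$ satisfies
$$\Big|\int_s^tG(r,\xi(r))\,dr-D(s,t)\Phi(s)^{-1}\xi(s)\Big|\le\varepsilon_k\delta_k. \tag{8}$$

(b) There are continuous matrix functions $h_\zeta[t]$, $h_{x_t}[t]$, $h_{x_b}[t]$ such that, for all $t$ and all $|\xi_1|,|\xi_2|,|\xi_3|\le\delta_k$,
$$\begin{aligned}\big|h(x_0(a)+\xi_1,t,x_0(t)+\xi_2,x_0(b)+\xi_3)&-h(x_0(a),t,x_0(t),x_0(b))\\&-h_\zeta[t]\xi_1-h_{x_t}[t]\xi_2-h_{x_b}[t]\xi_3\big|\le\varepsilon_k\delta_k.\end{aligned} \tag{9}$$

The main case is $\mathcal D=\{D\}$. The first $n$ rows of (8) then say that $\xi(t)=\Phi(t)\Phi(s)^{-1}\xi(s)+o(\delta_k)$. The function $D$ may be nowhere differentiable. If $h$ is differentiable along $x_0$ uniformly in $t$, then (b) holds for every sequence $\delta_k$.

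**Theorem 2** *(Maximum principle). Assume* (H1)–(H4)*. Let $Q\subset Z$ be convex and finite codimensional, and let $w_0$ be a local solution of the optimal control problem. Then there exist $D=\binom\Phi\Lambda\in\mathcal D$ and a nonzero row $\mu=(\mu^0,\dots,\mu^M)$ of finite signed Borel measures on $[a,b]$ with the properties below.*

*For $i\le N$, $\mu^i$ is a mass $\lambda^i$ at $a$, and $\lambda^0\ge0$. Put $\Psi(t)=\mu([a,t))$, and define the costate $P$ and the Hamiltonian $H$ by*
$$\begin{aligned}P(t)\Phi(t)&=\int_t^b\Psi\,d\Lambda+\int_{[t,b]}d\mu(r)\,h_{x_t}[r]\Phi(r)+\int_{[a,b]}d\mu(r)\,h_{x_b}[r]\Phi(b),\\ H(t,v)&=\Psi(t)L(t,x_0(t),v)+P(t)f(t,x_0(t),v).\end{aligned} \tag{10}$$
*Then*
$$\sum_{i=1}^N\lambda^i\big(\eta^i-J^i(w_0;a)\big)+\sum_{i>N}\int_{[a,b]}\big(\eta^i(t)-J^i(w_0;t)\big)\,d\mu^i(t)\le0\quad\text{for all }\eta\in Q, \tag{11}$$
$$P(a)+\int_{[a,b]}d\mu(t)\,h_\zeta[t]=0, \tag{12}$$
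$$H(t,v)\ge H(t,u_0(t))\quad\text{for a.e. }t\text{ and all }v\in U(t). \tag{13}$$

The first integral in (10) is a Riemann–Stieltjes integral. It exists because $\Psi$ has bounded variation and $\Lambda$ is continuous.

Suppose that $D'=A\Phi$ for an integrable matrix function $A=\binom{A^f}{A^L}$. The product rule then turns (10) into $P=p+q$, where
$$p'=-(p+q)A^f-\Psi A^L,\qquad p(b)=\int_{[a,b]}d\mu\,h_{x_b},\qquad q(t)=\int_{[t,b]}d\mu\,h_{x_t}. \tag{14}$$
These are the costate equations of [11], except that a possible atom at $b$ is counted in $q$. The hypotheses of [11] imply ours with $A=F_x$, by Theorem 4(A) below. So Theorem 2 contains [11, Theorem 2]; for $h$ that is not continuous in $t$, see the Remark in Section 3.

Strict differentiability has been relaxed before. See [1,6] for endpoint constraints, and Shvartsman [14] and Sussmann [17–19] for state inequalities; nonsmooth principles are treated in [3,20]. Sussmann's theorems are the closest that we know. They allow discontinuous vector fields and nonsmooth constraint functions, which we do not. On the other hand, they approximate the reference vector field itself by time-dependent sets of matrices, essentially as in Theorem 4(A). The idea of differentiating the reference flow instead is also Sussmann's, in problems with endpoint constraints [15,16].

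To our knowledge, three things are new here: the principle for pointwise constraints under (8) alone, the criterion in Theorem 4(B) with its corollary, and the converse in Theorem 6. Example 7 shows that the conclusion can be stronger than those based on pointwise generalized gradients, even for Lipschitz data.

The proof is in two parts. The technical result needed between them is proved in Section 3.

**Proof of Theorem 2** *(Part I: Existence of multipliers).* Let $\mathcal V$ be any family of maps $\mathcal D\to E$ that is realizable at $w_0$. Theorem 1 gives $D\in\mathcal D$ and a nonzero functional satisfying (3). By the Riesz theorem, this functional has the form $\overline Y\mapsto\int_{[a,b]}d\mu\,Y$, with $\mu$ as in the statement. The first inequality in (3) is (11). It remains to choose $\mathcal V$ so that the second gives (12) and (13). □

Let $\zeta\in\mathbb R^n$, let $v$ be tame, and write $G_v(s,0)=(\Delta f(s),\Delta L(s))$. The linearized response to $(\zeta,v)$ is
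$$\Xi_D^{\zeta,v}(t)=D(t)\zeta+\int_a^t\big[G_v(s,0)+D(s,t)\Phi(s)^{-1}\Delta f(s)\big]\,ds. \tag{15}$$
For a continuous $\Xi=(\xi,\ell):[a,b]\to\mathbb R^n\times\mathbb R^{M+1}$, put
$$(\mathcal L\Xi)(t)=\ell(b)-\ell(t)+h_\zeta[t]\xi(a)+h_{x_t}[t]\xi(t)+h_{x_b}[t]\xi(b). \tag{16}$$
Define $X^{\zeta,v}(D)=\overline{\mathcal L\Xi_D^{\zeta,v}}$. This is continuous in $D$, and $X^{0,u_0}=0$.

**Theorem 3.** *Under* (H2)–(H4)*, the family $\{X^{\zeta,v}:\zeta\in\mathbb R^n,\ v\text{ tame}\}$ is realizable at $w_0$.*

**Proof of Theorem 2** *(Part II: The minimum condition).* Use this family in Part I. Let
$$K(t,s)=\Lambda(b)-\Lambda(\max\{s,t\})+\mathbf 1_{\{s\le t\}}h_{x_t}[t]\Phi(t)+h_{x_b}[t]\Phi(b).$$
Substituting (15) into (16) gives
$$(\mathcal L\Xi_D^{\zeta,v})(t)=\big(h_\zeta[t]+K(t,a)\big)\zeta+\int_a^bK(t,s)\Phi(s)^{-1}\Delta f(s)\,ds+\int_t^b\Delta L(s)\,ds.$$
Integration by parts gives
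$$\int_{[a,b]}d\mu(t)\,\big[\Lambda(b)-\Lambda(\max\{s,t\})\big]=\int_s^b\Psi\,d\Lambda,$$
and therefore $\int d\mu(t)\,K(t,s)=P(s)\Phi(s)$. By Fubini's theorem,
$$\int_{[a,b]}d\mu\,\mathcal L\Xi_D^{\zeta,v}=\Big(P(a)+\int_{[a,b]}d\mu\,h_\zeta\Big)\zeta+\int_a^b\big[H(s,v(s))-H(s,u_0(s))\big]\,ds. \tag{17}$$
This identity holds for every $\mu$ and $D$. For those of Part I, it is nonnegative by (3). Taking $v=u_0$ and $\zeta$ arbitrary gives (12).

Now let $v$ be one of the controls in (H1), and put $T_k=\{t:\max_{|\xi|\le\delta_0}|G_v(t,\xi)|\le k\}$. By (H2), these sets are measurable and exhaust $[a,b]$. If $T\subset T_k$ is measurable, the control equal to $v$ on $T$ and to $u_0$ elsewhere is tame. Hence (17) yields $H(t,v(t))\ge H(t,u_0(t))$ a.e. Density and continuity in $u$ give (13). □

We next give conditions on the data that imply (H4)(a). For $0<\gamma\le1$, say that $G$ has property $(\mathrm L_\gamma)$ if there is a continuous nondecreasing function $\kappa$ with
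$$\Big|\int_s^t\big[G(r,\xi)-G(r,\tilde\xi)\big]\,dr\Big|\le\kappa(s,t)^\gamma|\xi-\tilde\xi|\qquad(s\le t;\ |\xi|,|\tilde\xi|\le\delta_0). \tag{18}$$
The Lipschitz assumption of [11] gives $(\mathrm L_1)$. For $\gamma<1$, property $(\mathrm L_\gamma)$ does not make $G(t,\cdot)$ Lipschitz.

We use the following facts on Young integration [9,21]. Let $\gamma>1/2$, and let $B$ be a $\nu\times n$ matrix function with $|B(s,t)|\le\kappa(s,t)^\gamma$. Then the linear equation $dD=dB\,\Phi$, $D(a)=\binom I0$, has a unique solution. It is the continuous function with this initial value that satisfies, for some constant $C$,
$$|D(s,t)-B(s,t)\Phi(s)|\le C\kappa(s,t)^{2\gamma}. \tag{19}$$
Its block $\Phi$ is invertible, by uniqueness backward in time. We say that $B$ *generates* $D$.

**Theorem 4.** *Assume* (H2) *and* (H3)*, and let $\delta_0\ge\delta_k\downarrow0$. Then* (H4)(a) *holds along this sequence in each of the following cases.*

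**(A)** *There is a measurable, integrably bounded multifunction $\mathcal A$, with nonempty compact convex values in $\mathbb R^{\nu\times n}$, such that*
$$\int_a^b\max_{|\xi|\le\delta_k}\operatorname{dist}\big(G(t,\xi),\mathcal A(t)\xi\big)\,dt=o(\delta_k). \tag{20}$$
*Here $\mathcal D$ consists of the linearizations with $D'=A\Phi$, where $A$ is a measurable selection of $\mathcal A$.*

**(B)** *$G$ has property $(\mathrm L_\gamma)$ for some $\gamma>1/2$, and there is a matrix function $B$ such that*
$$\lim_{k\to\infty}\frac1{\delta_k}\int_a^tG(r,\delta_k\xi)\,dr=B(t)\xi\qquad\text{for all }t\in[a,b],\ \xi\in\mathbb R^n. \tag{21}$$
*Here $\mathcal D=\{D\}$, where $B$ generates $D$.*

With $\mathcal A(t)=\{F_x(t,x_0(t),u_0(t))\}$, case (A) requires neither strictness nor a Lipschitz condition. Case (B) goes further, since no pointwise derivative of any kind need exist.

**Corollary 5.** *Let $\omega:[a,b]\to\mathbb R^n$ be continuous. Suppose that, for some $\alpha>2+n/2$ and $\gamma\in(1/2,1]$,*
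$$\Big|\int_s^te^{i\eta\cdot\omega(r)}\,dr\Big|\le C(1+|\eta|)^{-\alpha}(t-s)^\gamma\qquad(s\le t,\ \eta\in\mathbb R^n). \tag{22}$$
*Let*
$$F(t,x,u)=\beta(x+\omega(t))+F_1(t,x,u),$$
*where $\beta:\mathbb R^n\to\mathbb R^\nu$ is any continuous function. Assume* (H1)*,* (H2) *and* (H4)(b)*. Assume also that, for a.e. $t$, the map $F_1(t,\cdot,u_0(t))$ is differentiable at $x_0(t)$ and is Lipschitz on the $\delta_0$-ball about $x_0(t)$, with a constant $K_1(t)$ that is integrable in $t$.*

*If $Q$ is convex and finite codimensional and $w_0$ is a local solution, then the conclusions of Theorem 2 hold with the linearization of Theorem* 4(B)*.*

Condition (22) is the $(\alpha,\gamma)$-irregularity of Catellier and Gubinelli [2], to whom the underlying averaging effect is due. By [2, Theorem 1.4], if $\alpha<1/(2\mathsf H)$, then fractional Brownian motion with Hurst index $\mathsf H$ almost surely satisfies (22) for some $\gamma>1/2$. So for $\mathsf H<1/(n+4)$, almost every path serves simultaneously for all continuous $\beta$. In terms of $\tilde x=x+\omega$, the path $\omega$ is an additive forcing.

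A stochastic maximum principle with measurable drift and Brownian noise, without constraints on the state, is proved in [12]. For equations driven by rough paths, see [4,5].

**Proof.** Only the values of $\beta$ on a compact set enter $G(t,\xi)$ for $|\xi|\le\delta_0$, so we may assume that $\beta$ has compact support. Assumption (H3) is clear. Put
$$T(s,t;z)=\int_s^t\beta(z+\omega(r))\,dr.$$
Its Fourier transform in $z$ is $\hat\beta(\eta)\int_s^te^{i\eta\cdot\omega(r)}dr$. Since $\hat\beta\in L^2$ and $2(\alpha-2)>n$, the Cauchy–Schwarz inequality gives $\|T(s,t;\cdot)\|_{C^2}\le C(t-s)^\gamma$.

In particular, $T(s,\cdot\,;\cdot)$ is jointly $C^1$. The chain rule for $r\mapsto T(s,r;x_0(r)+\xi)$ yields
$$\int_s^t\beta(x_0(r)+\xi+\omega(r))\,dr=T(s,t;x_0(t)+\xi)-\int_s^tT_z(s,r;x_0(r)+\xi)\,x_0'(r)\,dr.$$
The right side is $C^1$ in $\xi$, with derivative bounded by $C(1+\|x_0'\|_{L^1})(t-s)^\gamma$.

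The contribution of $F_1$ has Lipschitz constant $\int_s^tK_1$, and it is differentiable at $\xi=0$ by dominated convergence. Thus (18) holds with $\kappa$ a multiple of $t+\int_a^tK_1$, and (21) holds along every sequence. Apply Theorems 4(B) and 2. □

To state the converse, write $(f_0,L_0)(t,x)=F(t,x,u_0(t))$. A *problem built from copies of the system* is an optimal control problem satisfying (H1) and (H2), with a convex finite codimensional constraint set, in which:

- the state is $(x_1,\dots,x_m,\rho)\in\mathbb R^{nm+1}$ for some $m$, and the reference state is $(x_0,\dots,x_0,0)$;
- under the reference control, $x_j'=f_0(t,x_j)$ and $\rho'=0$;
- under the reference control, each running function is a linear combination, with constant coefficients, of components of the $L_0(t,x_j)$;
- the function $h$ is differentiable along the reference state, uniformly in $t$.

A linearization $D$ induces one for each such problem. Replace $\Phi$ by $\operatorname{diag}(\Phi,\dots,\Phi,1)$, and form the same linear combinations of the rows of $\Lambda$. Call $D$ *universal* if the conclusions of Theorem 2 hold with the induced linearization in every such problem for which the reference process is a local solution.

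**Theorem 6.** *Assume* (H2)*,* (H3) *and $(\mathrm L_\gamma)$ with $\gamma>1/2$. For a linearization $D$, the following are equivalent:*

(i) *$D$ is universal;*

(ii) *there are $\delta_k\downarrow0$ and $B$ such that* (21) *holds and $B$ generates $D$;*

(iii) *condition* (H4)(a) *holds with $\mathcal D=\{D\}$ for some $\delta_k\downarrow0$.*

So, in this class, (21) is the weakest differentiability hypothesis that yields a maximum principle with a single linearization and passes from a system to its copies. Theorems 4 and 6 are proved in Section 4.

In the two examples, $[a,b]=[0,2\pi]$. For $k\ge1$, let $\chi_k$ be the piecewise linear function with nodes $2^{-k-1},2^{-k},2^{-k+1}$ that equals $1$ at the middle node and vanishes outside $(2^{-k-1},2^{-k+1})$. Then $\sum\chi_k=1$ on $(0,1/2]$, and at most two terms are nonzero at any point.

**Example 7.** Minimize $\int_0^{2\pi}L^0(t,x)\,dt$ subject to $x'=u\in[-1,1]$ and $x(0)=0$, where
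$$L^0(t,x)=x+x\sum_k\chi_k(|x|)\sin kt.$$
The integrand is Lipschitz in $x$. For a.e. $t$, its difference quotients on each side of $x=0$ cluster at every point of $[0,2]$. So its Clarke and Michel–Penot subdifferentials at $0$ contain $0$. The principles stated with them therefore accept the zero process, with $\lambda^0=1$ and zero costate.

Theorem 4(B) applies with $\Phi=1$ and $\Lambda^0(t)=t$, giving $P(t)=\lambda^0(2\pi-t)$. Condition (13) forces $\lambda^0=0$, and (12) then forces $\lambda^1=0$. Theorem 2 thus shows that the zero process is not locally optimal.

**Example 8** *(Failure at $\gamma=1/2$).* The mechanism is the bracket effect of fast oscillations [7]. There is no control, and $n=2$. Let $\tilde x_2$ denote $x_2$ truncated to $[-|x_1|,|x_1|]$, and set
$$x_1'=0,\qquad x_2'=x_1\sum_k\chi_k(x_1)\sqrt k\cos kt,\qquad L^0=\tilde x_2\sum_k\chi_k(x_1)\sqrt k\sin kt.$$
Minimize $\int_0^{2\pi}L^0\,dt-x_1(0)$ subject to $x_2(0)=0$.

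The data are continuous, because $2^{-k}\sqrt k\to0$. The coefficients $x_1\chi_k(x_1)$ and $\tilde x_2\chi_k(x_1)$ are Lipschitz uniformly in $k$, and
$$\Big|\int_s^t\sqrt k\,e^{ikr}dr\Big|\le\min\{2/\sqrt k,\ \sqrt k\,(t-s)\}\le\sqrt{2(t-s)}.$$
Hence, along the zero process, $(\mathrm L_{1/2})$ holds and (21) holds with $B=0$ for every sequence.

If $x_1=\rho\in(0,1/2]$, then $x_2=\rho\sum\chi_k(\rho)k^{-1/2}\sin kt=\tilde x_2$, and the cost is
$$\pi\rho\sum_k\chi_k(\rho)^2-\rho\ge(\pi/2-1)\rho>0.$$
If $\rho\le0$, the cost is $-\rho\ge0$. So the zero process is a local solution. But $B=0$ gives $\Phi=I$, $\Lambda=0$ and $P=0$, and (12) reads $(-\lambda^0,\lambda^1)=0$. There is no nonzero multiplier.

## 3. Proof of Theorem 3

The diffuse spikes of [8,11] require control of the dynamics on many short intervals at once, and (8) does not provide this. We use a fixed finite number of needles and apply (8) between them. Packets with many needles were used for state constraints in [18]. The following lemma places the needles.

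**Lemma 9.** *Let $\phi$ be a Bochner integrable function on $[a,b]$ with values in a separable Banach space. Let $T\subset(a,b)$ have full measure, and let $\tau>0$. Then there are finitely many distinct points $s_i\in T$ and weights $\alpha_i>0$ such that*
$$\Big\|\int_a^t\phi-\sum_{s_i\le t}\alpha_i\phi(s_i)\Big\|\le\tau\qquad(a\le t\le b).$$

**Proof.** Put $\tau'=\tau/(3+2(b-a))$. Cut $[a,b]$ into finitely many intervals, on each of which $\int\|\phi\|\le\tau'$. Partition $T$ into countably many measurable sets, each contained in one interval, on which $\phi$ has oscillation at most $\tau'$. Keep finitely many of these sets $E_i$, of positive measure, so that the integral of $\|\phi\|$ over the rest is at most $\tau'$.

Choose $s_i\in E_i$ and $\alpha_i=|E_i|$, and put $\tilde\phi=\sum\phi(s_i)\mathbf 1_{E_i}$. Then $\|\phi-\tilde\phi\|_{L^1}\le\tau'(1+b-a)$. The sum in the statement differs from $\int_a^t\tilde\phi$ by at most the integral of $\|\tilde\phi\|$ over the interval containing $t$. That integral is at most $\tau'(2+b-a)$. □

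For a linearization $D$, put
$$\Gamma_D(t)=\begin{pmatrix}\Phi(t)&0\\ \Lambda(t)&I\end{pmatrix}^{-1}.$$
If $\Xi=(\xi,\ell)$ is any $\mathbb R^\nu$-valued function and $z=\Gamma_D\Xi$, block multiplication gives
$$z(t)-z(s)=\Gamma_D(t)\big[\Xi(t)-\Xi(s)-D(s,t)\Phi(s)^{-1}\xi(s)\big]. \tag{23}$$
Similarly, (15) is equivalent to
$$\Gamma_D(t)\Xi_D^{\zeta,v}(t)=(\zeta,0)+\int_a^t\Gamma_D(r)G_v(r,0)\,dr.$$
Since $\mathcal D$ is compact, the functions $D$ and $\Gamma_D$, for $D\in\mathcal D$, are equicontinuous. The norms of $\Gamma_D$ and $\Gamma_D^{-1}$ are bounded by a constant $C_0\ge1$.

**Proof of Theorem 3.** Fix pairs $(\zeta_j,v_j)$ for $j=1,\dots,m$, a number $\varepsilon>0$, and a continuous $\Theta$. Define Bochner integrable functions $\phi_j$, with values in $C(\mathcal D;\mathbb R^\nu)$, by $\phi_j(r)(D)=\Gamma_D(r)G_{v_j}(r,0)$. Set
$$z_{\theta,D}(t)=\sum_j\theta_j\Big[(\zeta_j,0)+\int_a^t\phi_j(r)(D)\,dr\Big].$$
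Choose $R>C_0(1+\sup_{\theta,D}\|z_{\theta,D}\|_\infty)$ and $\tau\in(0,1/4)$. Put $\sigma=\delta_k/R$, where $k$ will be large.

*Step 1: The needles.* Since $v_j$ is tame, $r\mapsto G_{v_j}(r,\cdot)$ is Bochner integrable with values in the continuous functions on the closed $\delta_0$-ball. Almost every point is a Lebesgue point of this map.

Apply Lemma 9 to $\phi_1,\dots,\phi_m$ in turn, each time using Lebesgue points not yet chosen. We obtain points $a<s_1<\dots<s_q<b$, labels $j(i)$ and weights $\alpha_i$ with
$$\Big\|\int_a^t\phi_j-\sum_{s_i\le t,\ j(i)=j}\alpha_i\phi_j(s_i)\Big\|\le\tau\qquad\text{for all }t,j. \tag{24}$$
Comparing the two sides of each jump gives $\|\alpha_i\phi_{j(i)}(s_i)\|\le2\tau$. These data do not depend on $k$.

For large $k$, the intervals $[s_i,s_i+\sigma\alpha_i]$ are disjoint and lie in $(a,b)$. Let $u_\theta=v_{j(i)}$ on the needle $[s_i,s_i+\sigma\alpha_i\theta_{j(i)})$, and let $u_\theta=u_0$ off the needles.

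*Step 2: A fixed point.* For $\Xi=(\xi,\ell)\in C([a,b];\mathbb R^\nu)$, let $\hat\xi(t)$ be the radial projection of $\xi(t)$ onto the closed $\delta_k$-ball. Put
$$\begin{aligned}Y_\Xi(t)=\sigma^{-1}\big[\ell(b)-\ell(t)&+h(x_0(a)+\hat\xi(a),t,x_0(t)+\hat\xi(t),x_0(b)+\hat\xi(b))\\&-h(x_0(a),t,x_0(t),x_0(b))\big].\end{aligned}$$
Consider the following map of $\Delta\times C([a,b];\mathbb R^\nu)$ into itself:
$$(\theta,\Xi)\longmapsto\Big(\Theta\big(\theta,D_k(\hat\xi),\overline{Y_\Xi}\big),\ \ \sigma\sum_j\theta_j(\zeta_j,0)+\int_a^{\,\cdot}G_{u_\theta}(r,\hat\xi(r))\,dr\Big).$$
All the integrands are dominated by one integrable function. So the map is continuous and has relatively compact range. Schauder's theorem gives a fixed point $(\theta,\Xi)$. Write $D=D_k(\hat\xi)$ and $z=\Gamma_D\Xi$.

*Step 3: The truncation is inactive.* We have $|\xi(a)|<\delta_k$. Let $t^*$ be the largest time such that $|\xi|\le\delta_k$ on $[a,t^*]$. The remainders below are taken as $k\to\infty$, and are uniform in $t$ and in the choice of fixed point.

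On a subinterval of $[a,t^*]$ whose interior meets no needle, $x_0+\hat\xi$ solves the reference equation. By (8) and (23), the increment of $z$ there is at most $C_0\varepsilon_k\delta_k=o(\sigma)$.

Next let $[s_i,t]\subset[a,t^*]$ be an initial part of a needle. The Lebesgue point property and the continuity of $G_{v_{j(i)}}(s_i,\cdot)$ give
$$\Xi(t)-\Xi(s_i)=(t-s_i)\,G_{v_{j(i)}}(s_i,0)+o(\sigma).$$
Equicontinuity gives $D(s_i,t)\Phi(s_i)^{-1}\xi(s_i)=o(\sigma)$ and $\Gamma_D(t)-\Gamma_D(s_i)=o(1)$. Therefore, by (23),
$$z(t)-z(s_i)=(t-s_i)\,\phi_{j(i)}(s_i)(D)+o(\sigma).$$

For $t\le t^*$, the interval $[a,t]$ consists of at most $2q+1$ pieces of these two kinds. At most one needle is incomplete, and its missing part contributes at most $2\tau\sigma$. Adding the increments and using (24), we find, for large $k$,
$$|z(t)/\sigma-z_{\theta,D}(t)|\le3\tau+o(1)\le4\tau\qquad(a\le t\le t^*). \tag{25}$$
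It follows that $|\xi(t)|\le C_0\sigma(1+\|z_{\theta,D}\|_\infty)<\delta_k$ on $[a,t^*]$. Hence $t^*=b$ and $\hat\xi=\xi$.

*Step 4: Conclusion.* Now $w=(x_0+\xi,u_\theta)$ is a process, and $J(w;\cdot)-J(w_0;\cdot)=\sigma Y_\Xi$. The feedback identity in (2) is the first component of the fixed point equation.

By (9) and (25),
$$\|Y_\Xi-\mathcal L\Xi/\sigma\|_\infty\le R\varepsilon_k,\qquad \Big\|\Xi/\sigma-\sum_j\theta_j\Xi_D^{\zeta_j,v_j}\Big\|_\infty\le4C_0\tau.$$
Choosing first $\tau$ small and then $k$ large gives $\|\overline{Y_\Xi}-X_\theta(D)\|\le\varepsilon$.

Finally, $\|\xi\|_\infty\le\delta_k$ and $|\{u_\theta\ne u_0\}|=O(\sigma)$. Also
$$\|\xi'\|_{L^1}\le\int_a^b\max_{|\eta|\le\delta_k}|G(r,\eta)|\,dr+O(\sigma)\to0$$
by dominated convergence. So $d(w,w_0)\le\varepsilon$ and $\sigma\le1$ for large $k$. □

**Remark.** In [11], $h$ is not explicitly required to be continuous in $t$. There it is Lipschitz in the other variables near the trajectory, uniformly in $t$; its derivatives are bounded and (Borel) measurable; and $S$ takes values in $Z$. When $\mathcal D$ is a single point, these properties suffice here too.

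Indeed, $Y_\Xi$ is then a bounded function that depends continuously on $\Xi$ in the supremum norm. Extend $\Theta$ to bounded functions by Tietze's theorem, followed by projection onto $\Delta$. Steps 1–4 are unchanged. With $m=1$, they show that each $X^{\zeta,v}$ is a uniform limit of elements of $E$, and so belongs to $E$. Part II of the proof of Theorem 2 is also unchanged.

## 4. Proofs of Theorems 4 and 6

We begin with an estimate for solutions of the reference equation under $(\mathrm L_\gamma)$. The argument is Young's [21], in the nonlinear form used in [2]. Enlarge $\kappa$ by adding $t+\int_a^t\max_{|\xi|\le\delta_0}|G(r,\xi)|\,dr$, and put
$$R_\delta(s,t;\xi)=\frac1\delta\int_s^tG(r,\delta\xi)\,dr.$$
This function is additive in the interval and vanishes at $\xi=0$. By (18), it is Lipschitz in $\xi$, for $\delta|\xi|\le\delta_0$, with constant $\kappa(s,t)^\gamma$.

**Lemma 10.** *Assume* (H2)*,* (H3) *and $(\mathrm L_\gamma)$ with $\gamma>1/2$. Let $x_0+\delta y$ solve the reference equation on an interval $I$, where $|y|\le\varrho$ and $\delta\varrho\le\delta_0$. Then, for $s\le t$ in $I$,*
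$$\Big|\frac1\delta\int_s^tG(r,\delta y(r))\,dr-R_\delta(s,t;y(s))\Big|\le C\varrho\,\kappa(s,t)^{2\gamma}, \tag{26}$$
*where $C$ depends only on $\gamma$.*

**Proof.** For an interval $I'\subset I$, let $[y]_{I'}$ be the least constant such that $|y(t)-y(s)|\le[y]_{I'}\kappa(s,t)^\gamma$ on $I'$. It is finite because of the enlargement of $\kappa$.

A partition $(t_i)$ of $[s,t]$ into $q\ge2$ intervals has an interior point $t_i$ with $\kappa(t_{i-1},t_{i+1})\le2\kappa(s,t)/(q-1)$. Deleting that point changes $\sum_iR_\delta(t_i,t_{i+1};y(t_i))$ by at most
$$[y]_{[s,t]}\big(2\kappa(s,t)/(q-1)\big)^{2\gamma}.$$
Delete the interior points one at a time. As the mesh tends to zero, the sums converge to the integral in (26), by dominated convergence. So the left side of (26) is at most
$$C_\gamma[y]_{[s,t]}\kappa(s,t)^{2\gamma},\qquad C_\gamma=\sum_{j\ge1}(2/j)^{2\gamma}.$$

The first $n$ components of that integral equal $y(t)-y(s)$. On an interval $I'=[s',t']$ with $C_\gamma\kappa(s',t')^\gamma\le1/2$, we obtain $[y]_{I'}\le\varrho+[y]_{I'}/2$. Thus $[y]_{I'}\le2\varrho$. On longer intervals,
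$$|y(t)-y(s)|\le2\varrho\le4C_\gamma\varrho\,\kappa(s,t)^\gamma.$$
Hence $[y]_I\le4C_\gamma\varrho$, which proves (26). □

**Proof of Theorem 4.** Let $x_0+\xi$ solve the reference equation on $[s,t]$, with $|\xi|\le\delta_k$. Let $\Xi=(\xi,\ell)$ satisfy $\Xi'=G(r,\xi(r))$ there, and put $z=\Gamma_D\Xi$. By (23), it suffices in each case to show that $z(t)-z(s)=o(\delta_k)$, uniformly in $\xi$, $s$ and $t$.

(A) The selections of $\mathcal A$ form a weakly sequentially compact subset of $L^1$. Weak convergence of selections implies uniform convergence of the corresponding $D$, by Gronwall's inequality, the Arzelà–Ascoli theorem and uniqueness for linear equations. So $\mathcal D$ is compact.

Let $A_k(r,\eta)$ be the unique minimizer over $A\in\mathcal A(r)$ of the strictly convex function
$$|G(r,\eta)-A\eta|^2+\delta_k^4|A|^2,$$
where $|A|$ is the Frobenius norm. This minimizer is measurable in $r$ and continuous in $\eta$. If $K_0$ is an integrable bound for $\mathcal A$, then
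$$|G(r,\eta)-A_k(r,\eta)\eta|\le\operatorname{dist}(G(r,\eta),\mathcal A(r)\eta)+\delta_k^2K_0(r).$$
Define $D_k(\xi)$ by $D'=A\Phi$ with $A(r)=A_k(r,\xi(r))$. Dominated convergence shows that $D_k$ is continuous. On $[s,t]$ we have
$$z'=\Gamma_D\big(G(r,\xi)-A\xi\big),$$
so (20) gives the required estimate.

(B) The functions $R_{\delta_k}(a,\cdot\,;\cdot)$ are equicontinuous on $[a,b]\times\{|\eta|\le1\}$. Therefore
$$b_k=\sup_{s\le t,\ |\eta|\le1}|R_{\delta_k}(s,t;\eta)-B(s,t)\eta|\to0.$$
Passing to the limit in (18) gives $|B(s,t)|\le\kappa(s,t)^\gamma$, so $B$ generates a linearization $D$.

For $[s',t']\subset[s,t]$, combine (26) with $\varrho=1$, the definition of $b_k$, (19) and (23). This gives
$$|z(t')-z(s')|\le C\delta_k\big(b_k+\kappa(s',t')^{2\gamma}\big).$$
Divide $[s,t]$ into $q$ intervals of equal $\kappa$-length and add the estimates:
$$|z(t)-z(s)|\le C\delta_k\big(qb_k+q^{1-2\gamma}\big).$$
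Since $2\gamma>1$, the infimum over $q$ of the last factor tends to zero as $k\to\infty$. □

**Proof of Theorem 6.** Theorem 4(B) shows that (ii) implies (iii).

If (iii) holds, then (H3) and (H4)(a) pass to every problem built from copies of the system, with $\varepsilon_k$ multiplied by a constant. Condition (H4)(b) holds there along every sequence. So Theorem 2 gives (i).

Assume (i), and let $\xi_1,\xi_2,\dots$ be dense in $\mathbb R^n$. For each $k$, consider the following problem without control, with state $(x_1,\dots,x_k,\rho)$. Minimize $-\rho(a)$, subject to the requirement that, for all $t$ and all $j\le k$, every component of the two vectors
$$\begin{gathered}x_j(t)-x_0(t)-\rho(a)\Phi(t)\xi_j,\\ \int_t^b\big[L_0(r,x_j(r))-L_0(r,x_0(r))\big]\,dr-\rho(a)\Lambda(t,b)\xi_j\end{gathered} \tag{27}$$
lies between $-\rho(a)/k$ and $\rho(a)/k$.

These are pointwise constraints $J^i(w;t)\le0$ of the form (6), with $h$ affine in the states and continuous in $t$. The set $Q$ is the cone of nonpositive functions, which has interior points. All the $J^i$ vanish at the reference process.

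Suppose that the reference process were a local solution. Then (i) would provide a nonzero $\mu$, and (11) would give $\mu^i\ge0$ for $i\ge1$. Take the variation with $\zeta=(\xi_1,\dots,\xi_k,1)$ and the reference control. Its cost component is $-1$, and each of its constraint components is identically $-1/k$. By (12) and (17),
$$\lambda^0+\frac1k\sum_{i\ge1}\mu^i([a,b])=0.$$
This forces $\mu=0$, a contradiction.

There are therefore feasible processes with arbitrarily small $\rho(a)>0$. Choose one for each $k$, with states $x_{j,k}$, so that $\delta_k=\rho(a)$ decreases to zero. Put $y_{j,k}=(x_{j,k}-x_0)/\delta_k$. For each fixed $j$, the constraints (27) give
$$y_{j,k}\to\Phi\xi_j\quad\text{uniformly},\qquad \frac1{\delta_k}\int_s^tG(r,\delta_ky_{j,k}(r))\,dr\to D(s,t)\xi_j.$$

By (18) and the Arzelà–Ascoli theorem, a subsequence of $R_{\delta_k}$ converges locally uniformly to a function $R_\infty(s,t;\eta)$. This limit is additive in the interval and Lipschitz in $\eta$. Pass to the limit in (26), and then use the density of the $\xi_j$. We obtain
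$$|D(s,t)\xi-R_\infty(s,t;\Phi(s)\xi)|\le C|\xi|\,\kappa(s,t)^{2\gamma}\qquad(\xi\in\mathbb R^n). \tag{28}$$

Fix $\eta\in\mathbb R^n$. On each interval $[t_i,t_{i+1}]$ of a partition of $[a,t]$, apply (28) with $\xi=\Phi(t_i)^{-1}\eta$, and add. Since $2\gamma>1$, the total error tends to zero with the mesh. Thus
$$R_\infty(a,t;\eta)=\lim\sum_iD(t_i,t_{i+1})\Phi(t_i)^{-1}\eta.$$
The right side is linear in $\eta$; write it as $B(t)\eta$. Then (21) holds along the subsequence, and (28) becomes (19). Hence $B$ generates $D$, which is (ii). □
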